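# On Underranking in Group-Fair Ranking with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of people is often required to represent several groups at once, defined for instance by gender, age and ethnicity. Meeting such requirements moves some individuals down the list. Gorantla, Deshpande and Louis measure this harm by *underranking*, the factor by which an individual's rank grows, and bound it when the groups are disjoint. For overlapping groups, their bounds apply only if every intersection is treated as a separate group, which can make the underranking exponential in the number of groups.

We show that, under proportional representation, the worst-case price for most individuals is linear. For any population with $\ell$ overlapping groups and any true ranking, we construct a ranking in which every interval of ranks contains each group in its population share, up to $O(\ell)$ items. For every $\epsilon$, all but an $\epsilon$ fraction of the items have underranking $O(\ell/\epsilon)$, and the exceptional items do not depend on the true ranking. This underranking is optimal up to a constant factor, already for disjoint groups. For arbitrary upper and lower quotas, we come within a factor $1+\eta$ of the underranking of the best fair fractional ranking, again with additive error $O(\ell)$ for fixed $\eta$. If individual promotions are limited as well as demotions, an error exponential in $\ell$ can be unavoidable.

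## 1 Introduction

Ranked lists determine which applicants are interviewed, which borrowers are approved and which products are seen. When a list ordered by score leaves a protected group out of its top ranks, a common remedy is to re-rank it under representation constraints. The cost falls on particular individuals, who end up below the positions their scores would give them. An institution should know how large this cost can be before it adopts the constraints.

**Fairness in ranking.** Gorantla, Deshpande and Louis [GDL21] made this question precise. They require each group $l$ to hold a share between $\beta_l$ and $\alpha_l$ of every $k$ consecutive ranks, and they ask that no item's rank exceed $\gamma$ times its true rank. For disjoint groups they prove that $\gamma\ge 1/\min_l\min\{\alpha_l,\,1-\sum_{j\ne l}\beta_j\}$ is necessary, and they give an algorithm with a comparable guarantee. Under proportional quotas, the price is the reciprocal of the share of the smallest group.

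Protected groups usually overlap. One can make them disjoint by giving every intersection its own quota. But $\ell$ groups can have $2^\ell$ intersections of equal size, and proportional quotas on these force underranking $2^\ell$ in the worst case. The alternative is to constrain only the original groups. Then each item placed near the top must be offset in all groups simultaneously, using items from a finite pool. It is not clear that the pool contains suitable items, or that it continues to do so as it is used up.

**Our contributions.** Call the largest additive error of a group's count, over all intervals of ranks, the *violation* of a ranking. Let $\Delta$ bound the number of groups containing one item. To our knowledge, the following are the first underranking guarantees that handle arbitrary overlapping groups directly.

- We prove that proportional representation with violation $O(\ell)$ costs underranking at most $7(\ell+1)/\epsilon$ for all but an $\epsilon$ fraction of the items, for all $\epsilon$ at once (Theorem 3.2). Nothing is assumed about the population, and group memberships alone determine the exceptional items. Disjoint groups already force about $\ell/(2\epsilon)$ (Theorem 3.1). Overlap therefore changes this worst-case trade-off by at most a constant factor.
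- For $\Delta$ pairwise independent attributes whose values each have share at least $p$, *every* item has underranking at most $7\Delta/p$, however small its intersection is. The linear dependence on $\Delta$ is necessary. The bound extends to correlated attributes, with a factor that measures the correlation.
- For arbitrary quotas, we approximate the underranking of the best fair fractional ranking within a factor $1+\eta$, with violation $2\ell+O(\sqrt\Delta\log^{3/2}(\ell/\eta))$ (Theorem 3.3). The violation depends on neither the number of items nor the length of the interval. A violation of order $\sqrt\Delta$ can be unavoidable.
- We show that this rounding relies on underranking being one-sided. If items must also not be promoted far beyond their fractional positions, violation $\Omega(2^{\ell/2}/\ell)$ is necessary on some very large instances (Theorem 4.1).

**Related work.** Celis, Straszak and Vishnoi [CSV18] maximize utility under prefix quotas for overlapping groups. Their exact algorithm has the number of nonempty intersections in the exponent of its running time, and they show that feasibility is NP-hard for $\Delta\ge3$. For upper quotas, under an abundance assumption, they obtain a $(\Delta+2)$-approximation that may exceed the quotas by a factor of two. Yang, Gkatzelis and Stoyanovich [YGS19] observe that quotas on several attributes can burden members of their intersections. Randomized rankings with individual guarantees are studied for disjoint or laminar groups in [GB21, GMDL23]. Mehrotra, Pradelski and Vishnoi [MPV22] show that constraints on intersections can be needed to undo implicit bias. Our guarantees concern the listed groups, and any intersection of interest can be added to the list.

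Our techniques draw on two areas. We bound underranking by $\ell_1$ sensitivities, which come from sampling and coresets [DDH+09, LS10]. The bound on their sum that we use is known from that literature. From discrepancy theory we use the Steinitz lemma [GS80], bit-by-bit rounding [LSV86], the Gram–Schmidt walk [BDGL18] and the standard dyadic decomposition of prefixes. The Steinitz lemma alone gives violation $O(\ell)$, but says nothing about the position of an individual item. For disjoint groups, tracking fractional counts is the chairman assignment problem [Tij80, LR25].

Our count of scales in Lemma 3.9 is in the spirit of [FT87], and our last step is earliest-deadline-first scheduling [Hor74]. Theorem 4.1 adapts the orthogonal-vector argument that Bansal et al. [BJM+22] use for prefix discrepancy on trees.

## 2 Preliminaries

There are $N$ items and $\ell$ groups $G_1,\dots,G_\ell\subseteq[N]$. Each item lies in at most $\Delta$ groups, where $1\le\Delta\le\ell$. The *type* of item $i$ is the vector $a_i\in\{0,1\}^{\ell+1}$ whose coordinate $0$ equals $1$ and whose coordinate $l$ indicates whether $i\in G_l$. Let $T\le2^\ell$ be the number of distinct types, let $A$ be the $(\ell+1)\times T$ matrix having them as columns, and let $d\le\ell+1$ be its rank. We write $|q|$ for the sum of the entries of a nonnegative vector $q$. Logarithms are to base 2.

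The *true ranking* is a bijection $r:[N]\to[N]$. A *ranking of length* $M\le N$ assigns the ranks $1,\dots,M$ to distinct items, and $\pi(i)$ denotes the rank of $i$. It is *complete* if $M=N$.

We are given rational quotas $0\le\beta_l\le\alpha_l\le1$. They are *proportional* if $\alpha_l=\beta_l=|G_l|/N$ for all $l$. For $y\in\mathbb R^{\ell+1}$, put
$$\operatorname{viol}(y)=\max_{l\in[\ell]}\max\{0,\ y_l-\alpha_ly_0,\ \beta_ly_0-y_l\}.$$
This function is convex and positively homogeneous, hence subadditive, and $\operatorname{viol}(y)\le|y_0|+\max_{l\ge1}|y_l|$. The fair mixtures of types form the polytope
$$Q=\{q\in\mathbb R^T_{\ge0}:\ |q|=1,\ \operatorname{viol}(Aq)=0\}.$$

**Definition 2.1 (Group fairness).** The *violation* of a ranking is the maximum of $\operatorname{viol}(\sum_{i\in W}a_i)$ over all sets $W$ of consecutively ranked items.

In the terminology of [GDL21], violation $E$ gives $(\boldsymbol\alpha+E/k,\boldsymbol\beta-E/k,k)$ group fairness for all $k$ simultaneously.

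**Definition 2.2 (Underranking).** The underranking of item $i$ is $\pi(i)/r(i)$. For $\gamma\ge1$, a ranking of length $M$ has *underranking* $\gamma$ if every item with $\gamma r(i)\le M$ appears at rank at most $\gamma r(i)$.

For complete rankings this is the definition of [GDL21].

**Definition 2.3 (Fractional ranking).** A *fractional ranking* of integer length $M$ consists of continuous, piecewise linear, nondecreasing functions $x_i:[0,M]\to[0,1]$ with $\sum_ix_i(t)=t$. Its violation is
$$\max_{s\le t}\ \operatorname{viol}\Big(\sum_i(x_i(t)-x_i(s))a_i\Big),$$
and it is *fair* if its violation is zero. It *meets deadlines* $D_i\in[1,M]\cup\{\infty\}$ if $x_i(D_i)=1$ whenever $D_i$ is finite. It has underranking $\gamma$ if $x_i(\gamma r(i))=1$ whenever $\gamma r(i)\le M$.

We use the following interpolation fact.

> (I) If $\operatorname{viol}(P_k-P_j)\le E$ for all $0\le j\le k\le J$, then the same bound holds for any two points, taken in order, of the polygonal path through $P_0,\dots,P_J$.

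Indeed, the difference of two such points is a convex combination of vectors $P_k-P_j$ with $j\le k$.

By (I), a ranking is also a fractional ranking with the same violation: let $x_i$ rise on $[\pi(i)-1,\pi(i)]$. Also by (I), a fractional ranking that meets given deadlines with violation at most $E$ can be found by linear programming, if one exists. The unknowns are the values of the $x_i$ at $0$, at $M$ and at the finite deadlines.

Next we measure how unusual an item's memberships are. Let $\mathcal F$ be the $d$-dimensional space of functions $f(i)=\langle\theta,a_i\rangle$ on the items, and put $\|f\|_1=\sum_j|f(j)|$.

**Definition 2.4 (Sensitivity).** The sensitivity of item $i$ is
$$\sigma_i=N\cdot\max_{f\in\mathcal F\setminus\{0\}}\frac{|f(i)|}{\|f\|_1}.$$

Sensitivities can be computed by linear programming and do not depend on $r$. For disjoint groups, $\sigma_i=N/|G_l|$ for $i\in G_l$. Thus they extend the quantity that governs the disjoint case.

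An *attribute* is a partition of the items, and its parts are its *values*. For $0<\lambda\le1$, call $\Delta$ attributes *$\lambda$-decorrelated* if $\operatorname{Var}(\sum_kf_k)\ge\lambda\sum_k\operatorname{Var}(f_k)$ whenever $f_k$ depends only on the $k$th attribute. Expectations and variances refer to a uniformly random item. Pairwise independent attributes are $1$-decorrelated.

**Lemma 2.5.**

1. *For every population, $\sum_i\sigma_i\le dN$.*
2. *If the groups are the values of $\Delta$ attributes that are $\lambda$-decorrelated, and each group has share at least $p$, then $\max_i\sigma_i\le\Delta/(p\lambda)$.*

*Proof.* Among bases $f_1,\dots,f_d$ of $\mathcal F$ with $\|f_k\|_1=1$, choose one of maximum absolute determinant (an Auerbach basis). By Cramer's rule, every $f$ with $\|f\|_1=1$ has coefficients in $[-1,1]$ in this basis. Hence $\sigma_i\le N\sum_k|f_k(i)|$. Summing over $i$ proves the first statement.

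For the second, write $f=\mathbb Ef+\sum_kf_k$, where $f_k$ has mean zero and depends only on attribute $k$. If $i$ has the value $G$ of that attribute, with share $p_G$, then $f_k(i)=\mathbb E[f_k\cdot(\mathbf 1_G/p_G-1)]$. Hence $f_k(i)^2\le(1/p-1)\operatorname{Var}(f_k)$. By Cauchy–Schwarz,
$$\|f\|_\infty^2\le\Big(1+\frac{\Delta(1/p-1)}{\lambda}\Big)\mathbb Ef^2\le\frac{\Delta}{p\lambda}\,\|f\|_\infty\,\frac{\|f\|_1}{N}.$$
Dividing by $\|f\|_\infty$ finishes the proof. ∎

We use two published results.

**Theorem 2.6 (Steinitz lemma [GS80]; see also [LS20]).** *For the maximum norm on $\mathbb R^\ell$, vectors of norm at most $1$ that sum to zero can be ordered in polynomial time so that every partial sum has norm at most $\ell$.*

**Theorem 2.7 (Gram–Schmidt walk [BDGL18]).** *Given vectors $w_k$ of Euclidean norm at most $1$, a randomized polynomial time algorithm outputs signs $\varepsilon_k$ such that $\mathbb E\exp\langle\theta,\sum_k\varepsilon_kw_k\rangle\le\exp(20\|\theta\|_2^2)$ for every $\theta$.*

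## 3 Trade-off between Underranking and Group Fairness

We begin with the limits that every algorithm faces.

**Theorem 3.1 (Lower bound).** *Let the quotas be proportional and let $E\ge0$.*

1. *Let $0<\epsilon\le1/2$. Consider $\ell$ disjoint groups of $2n$ items each, in a population of $N=n\ell/\epsilon$ items. For every set $X$ of at most $\epsilon N$ items, there is a true ranking such that every complete ranking with violation at most $E$ gives some item outside $X$ underranking at least $(1-E/n)\,\ell/(2\epsilon)$.*
2. *Let $\Delta+1$ be a power of two and let $n\ge1$. There is a population of $(\Delta+1)n$ items with $\Delta$ pairwise independent binary attributes, each value having share $1/2$, for which the following hold. Every complete ranking has violation at least $\sqrt{\Delta+1}/4$. For some true ranking, violation at most $E$ forces underranking at least $(1-2E/n)(\Delta+1)$.*

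*Proof.* For the first part, $|X|\le n\ell$, so some group has at least $n$ members outside $X$. Give $n$ of them the true ranks $1,\dots,n$. If the last of them receives rank $t$, then $n\le(2\epsilon/\ell)t+E$. This item has underranking at least $t/n$, which gives the bound.

For the second part, let $q=\Delta+1$, and let $H$ be a $q\times q$ Hadamard matrix whose row $0$ is all ones. Take $n$ items for each column, and let the other rows be the attributes. Let $z$ count the items of each column among the top $t$ ranks. Then $(Hz)_0=t$, and violation at most $E$ implies $|(Hz)_k|\le2E$ for $k\ge1$.

Since $z=H^{\mathsf T}Hz/q$, each entry of $z$ is at most $t/q+2E$. If the true ranking starts with the $n$ items of one column, the last of them therefore receives a rank $t\ge q(n-2E)$.

Finally, take $t=q/2$. All entries of $z-\frac12\mathbf 1$ have absolute value at least $1/2$, so $\|H(z-\frac12\mathbf 1)\|_2^2\ge q^2/4$. Entry $0$ of this vector is zero, and its other entries are the $(Hz)_k$. Hence $|(Hz)_k|\ge\sqrt q/2$ for some $k\ge1$, and the violation is at least $\sqrt q/4$. ∎

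Our main result matches both bounds on underranking up to constant factors.

**Theorem 3.2 (Trade-off 1).** *Consider any population with $\ell$ groups and proportional quotas. Number the items so that $\sigma_1\ge\dots\ge\sigma_N$. For every true ranking $r$, one can compute in expected polynomial time a complete ranking $\pi$ that has both*

1. *violation $O(\ell)$, and*
2. *$\pi(i)\le7\min\{\sigma_1,\ dN/i\}\cdot r(i)$ for every item $i$.*

*In particular, for every $\epsilon>0$, all items with $i>\epsilon N$ have underranking at most $7(\ell+1)/\epsilon$. Under the assumptions of Lemma 2.5(2), all items have underranking at most $7\Delta/(p\lambda)$.*

It matters that the numbering is fixed before $r$ is known. An item with $i>\epsilon N$ is protected even if its true rank is $1$, and whichever items are next to it in the true ranking.

The next result allows arbitrary quotas and competes with the optimum of the given instance.

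**Theorem 3.3 (Trade-off 2).** *Suppose that some ranking or fractional ranking of length $M$ has underranking $\gamma$ and violation at most $E$. Given $M$, $E$ and $\eta\in(0,1/2]$, one can compute a ranking of length $M$ with underranking $(1+\eta)\gamma$ whose violation is at most*

1. *$2\ell+O\big(\sqrt\Delta\,\log^{3/2}(\ell/\eta)\big)$ if $E=0$,*
2. *$E+2\ell+O\big(\sqrt\Delta\,\log^{3/2}(\ell\log(2N)/\eta)\big)$ in general.*

*The expected running time is polynomial in the input size and $1/\eta$.*

When every type is plentiful, the worst-case trade-off has an explicit form.

**Corollary 3.4.** *Fix the types and quotas, and suppose that $Q\neq\emptyset$ and $u_\tau:=\max_{q\in Q}q_\tau>0$ for every type $\tau$. Let $\gamma^*=1/\min_\tau u_\tau$, and suppose each type has at least $M$ items. Then every true ranking admits a ranking of length $M$ with underranking $(1+\eta)\gamma^*$ and the violation in Theorem 3.3(1). For fixed $\gamma<\gamma^*$, fixed $E$ and sufficiently large $M$, some true ranking admits no ranking of length $M$ with underranking $\gamma$ and violation at most $E$.*

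If the groups partition the items, then $u_l=\min\{\alpha_l,1-\sum_{j\ne l}\beta_j\}$, so $\gamma^*$ is the bound of [GDL21].

All three results use the following rounding theorem.

**Theorem 3.5 (Rounding).** *Let $x$ be a fractional ranking of length $M$ that meets deadlines $D_i$ and has violation at most $E$. Let $\eta\in(0,1/2]$. One can compute a ranking of length $M$ that contains every item with a finite deadline, at rank at most $(1+\eta)D_i$. Its violation and the running time are bounded as in Theorem 3.3.*

---

**Algorithm 1: Rounding a fair fractional ranking**

*Input:* a fair fractional ranking $x$ of length $M$, deadlines $D_i$ that it meets, and $\eta$.

1. Set $\xi:=\eta/3$. Define checkpoints $t_0:=0$ and $t_j:=(1+\xi)^{j-1}$ for $1\le j\le J$, where $J$ is least with $t_J\ge M$.
2. For each type $\tau$, let $c_\tau(t):=\sum_{i:a_i=\tau}x_i(t)$. On each linear piece, write the slope of $c$ as a convex combination of at most $T$ vertices of $Q$. This gives $c(t)=\sum_{v\in V}y_v(t)\,v$, where $V$ is a set of $K$ vertices and each $y_v$ is nondecreasing with $y_v(0)=0$. Extend $c$ and the $y_v$ as constants beyond $M$.
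3. Set $\hat y_v(t):=\min\{y_v(M),\ y_v(t)+\xi t/K\}$ and $\hat c(t):=\sum_v\hat y_v(t)\,v$.
4. Set $\Lambda:=2K/\xi^2$. For each positive coordinate $a$ of a vertex in $V$, let $I_a:=[1/(2Ta),\ \Lambda/a]$. Mark $0$ and $J$ as *critical*. Also mark $j-1$ and $j$ whenever $[t_{j-1},t_j]$ meets some $I_a$.
5. Round the vectors $\hat c(t_j)$ at the critical indices jointly to integer vectors $C(j)$, using Lemma 3.8.
6. Define $C(j)$ at the other indices as in Lemma 3.10. Set $F:=\lceil\max_j\|A(C(j)-\hat c(t_j))\|_\infty\rceil$.
7. Sort each type by deadline. Let $S_j$ consist of the first $C_\tau(j)$ items of each type $\tau$. List the blocks $S_j\setminus S_{j-1}$ in order, each arranged by the Steinitz lemma. Append the remaining items.
8. For $t=1,\dots,M$, give rank $t$ to an unranked item of earliest deadline among the first $t+F$ items of the list.

---

**Overview of Algorithm 1 and proof outline.** For Theorem 3.2 we first construct a fractional ranking. An item of sensitivity $\sigma_i$ can be offset by taking a small fraction of every unplaced item. Doing so reduces the pool's capacity to offset later items by only $3\sigma_i/N$ of its initial capacity, in every direction. The items placed so far therefore take up at most three times their total sensitivity in ranks (Lemma 3.6). A suitable order of placement turns the bound on the average sensitivity into a guarantee for each item (Lemma 3.7).

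In rounding, the difficulty is that an item may remain partly placed over many checkpoints, so the errors at different checkpoints interact. Each vertex of $Q$ is fair by itself, so Step 3 may advance the vertices independently. At a noncritical checkpoint, a vertex that is not exhausted then supplies each type either quickly or negligibly. Such checkpoints can be rounded separately (Lemma 3.10). The coordinates of the vertices occur at few scales, so few checkpoints are critical, however long the ranking is (Lemma 3.9). Step 8 removes an additive delay that would otherwise harm the top items.

### 3.1 Proof of Theorem 3.2 and Theorem 3.3

We start with the fractional construction.

**Lemma 3.6.** *Let the quotas be proportional, and let $i_1,\dots,i_N$ be any ordering of the items. Some fair fractional ranking of length $N$ meets the deadlines*
$$D_{i_s}=\min\{N,\ 3(\sigma_{i_1}+\dots+\sigma_{i_s})\}.$$

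*Proof.* Let $\bar a=\frac1N\sum_ja_j$ and $\theta_s=1-\frac3N(\sigma_{i_1}+\dots+\sigma_{i_s})$. We maintain the unplaced amounts $\mu\in[0,1]^N$, initially all ones. Write $\|f\|_\mu=\sum_j\mu_j|f(j)|$. After step $s$, the vector $\mu$ will vanish on $i_1,\dots,i_s$ and satisfy
$$\sum_j\mu_ja_j=|\mu|\,\bar a,\qquad\|f\|_\mu\ge\theta_s\|f\|_1\quad\text{for all }f\in\mathcal F.\tag{1}$$
This holds for $s=0$.

Suppose it holds for $s$, and that $\theta_{s+1}>0$. Put $i=i_{s+1}$ and $\rho=\sigma_i/(N\theta_s)<1/3$. By (1) and the definition of $\sigma_i$,
$$|f(i)|\le\rho\|f\|_\mu\quad\text{for all }f\in\mathcal F.\tag{2}$$
The right side is the support function of the convex set $\{\sum_j\zeta_j\mu_ja_j:|\zeta_j|\le\rho\}$. By the separation theorem, $a_i$ belongs to this set. Fix $\zeta$ with $a_i=\sum_j\zeta_j\mu_ja_j$ and $|\zeta_j|\le\rho$, and define
$$w=\frac{(1-\rho)\mu_i}{1-\zeta_i\mu_i}\in[0,1],\qquad\delta_j=(\rho-w\zeta_j)\mu_j+w\,\mathbf 1[j=i].$$
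Then $\delta_i=\mu_i$, and $0\le\delta_j\le2\rho\mu_j\le\mu_j$ for $j\ne i$. Moreover,
$$\sum_j\delta_ja_j=\rho\sum_j\mu_ja_j-wa_i+wa_i=\rho|\mu|\,\bar a.$$

Place the amounts $\delta$ at constant rates during the next $|\delta|$ units of time. This segment is fair and completes item $i$. The new vector $\mu-\delta$ satisfies the first condition in (1). For the second condition, (2) gives
$$\|f\|_\delta\le2\rho\|f\|_\mu+|f(i)|\le3\rho\|f\|_\mu.$$
Therefore $\|f\|_{\mu-\delta}\ge(1-3\rho)\theta_s\|f\|_1=\theta_{s+1}\|f\|_1$.

Taking $f\equiv1$ in (1) shows that the time elapsed after step $s$ is $N-|\mu|\le N(1-\theta_s)$, as required. Once $\theta_{s+1}\le0$, all remaining deadlines equal $N$. We then place $\mu$ at constant rates, which is fair by (1). ∎

**Lemma 3.7.** *Let the quotas be proportional, let $\sigma_1\ge\dots\ge\sigma_N$, and put $\kappa_i=r(i)\min\{\sigma_1,dN/i\}$. Some fair fractional ranking of length $N$ meets the deadlines $\min\{N,6\kappa_i\}$.*

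*Proof.* Apply Lemma 3.6 to the items in increasing order of $\kappa_i$. It suffices to show that, for every $t$, the items with $\kappa_i\le t$ have total sensitivity at most $2t$. Each such item belongs to
$$Z_1=\{i:r(i)\le t/\sigma_1\}\quad\text{or}\quad Z_2=\{i:r(i)\le ti/(dN)\}.$$
The set $Z_1$ has at most $t/\sigma_1$ items, so its total sensitivity is at most $t$.

True ranks are distinct, so $|Z_2\cap[m]|\le tm/(dN)$ for every $m$. Put $\sigma_{N+1}=0$. Summation by parts and Lemma 2.5(1) give
$$\sum_{i\in Z_2}\sigma_i=\sum_{m=1}^N(\sigma_m-\sigma_{m+1})\,|Z_2\cap[m]|\le\frac t{dN}\sum_{m=1}^N\sigma_m\le t.\qquad∎$$

We now analyze Algorithm 1. The first lemma rounds a chain of vectors, with an error that depends on the length of the chain.

**Lemma 3.8.** *Let $0\le u^1\le\dots\le u^B$ be vectors in $\mathbb Q^T$. In expected polynomial time one can find integer vectors $U^1\le\dots\le U^B$ such that, for every $j$,*
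$$\lfloor u^j\rfloor\le U^j\le\lceil u^j\rceil,\qquad\|A(U^j-u^j)\|_\infty=O\big(\sqrt\Delta\,\log^{3/2}(2\ell B)\big).$$

*Proof.* Let $b=\lceil\log T\rceil$, and round all entries down to multiples of $2^{-b}$. This preserves monotonicity and changes each $Au^j$ by at most $1$ in each coordinate. We then remove the binary digits in the order $k=b,\dots,1$.

At stage $k$, all entries are multiples of $2^{-k}$. A *run* is a type $\tau$ together with a maximal interval of indices $[j_1,j_2]$ on which $u^j_\tau$ is constant and is an odd multiple of $2^{-k}$. We add $\pm2^{-k}$ to each run, using one sign for the whole run. For any signs, all entries become multiples of $2^{1-k}$ and stay between their original floor and ceiling. Monotonicity is preserved, since distinct odd multiples differ by at least $2^{1-k}$ and even multiples do not move.

To choose the signs, take a system of dyadic intervals covering $[B+1]$, with $L=O(\log 2B)$ levels. Let $\chi_j$ be the indicator vector of the intervals containing $j$. Let $\psi_j$ indicate at most $L$ intervals that partition $[j]$. Then $\langle\chi_{j'},\psi_j\rangle=\mathbf 1[j'\le j]$. Associate with each run the vector $w=\tau\otimes(\chi_{j_1}-\chi_{j_2+1})$. It satisfies
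$$\|w\|_2^2\le2(\Delta+1)L,\qquad\langle w,e_l\otimes\psi_j\rangle=\tau_l\,\mathbf 1[j_1\le j\le j_2].$$

Apply Theorem 2.7 to these vectors, rescaled, and take a union bound over the $(\ell+1)B$ pairs $(l,j)$. With probability at least $1/2$, every coordinate of every $Au^j$ changes by at most $2^{-k}\cdot O(\sqrt\Delta\,L\sqrt{\log 2\ell B})$. Repeat until this happens. Summing over $k$ gives the result. ∎

**Lemma 3.9.** *The number of critical indices is $(\ell/\eta)^{O(1)}$.*

*Proof.* Put $n=2\ell+1$, $b=(1,\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^n$ and $H=(\ell+1)!$. The positive coordinates of a vertex of $Q$ solve a linear system whose matrix is a nonsingular square submatrix of $A$, and whose right side consists of entries of $b$ from distinct positions. There are at most $3^{\ell+1}(T+1)^{\ell+1}$ such systems, so $\log K=O(\ell^2)$.

Let $U$ be the set of nonzero integer vectors in $[-H,H]^n$. By Cramer's rule, every positive coordinate of a vertex equals $|\langle u,b\rangle|/h$ for some $u\in U$ and some integer $1\le h\le H$.

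Choose $u_1,\dots,u_n$ successively, with $u_k$ minimizing $|\langle u,b\rangle|$ over $U\setminus\operatorname{span}(u_1,\dots,u_{k-1})$. The minima $m_1,\dots,m_n$ are nondecreasing. Given $u\in U$, let $k$ be least with $u\in\operatorname{span}(u_1,\dots,u_k)$. By Cramer's rule again, the coefficients of $u$ in this basis have absolute value at most $n!\,H^n$. Hence
$$m_k\le|\langle u,b\rangle|\le n\cdot n!\,H^n\,m_k.$$

All positive coordinates of vertices therefore lie in at most $n$ intervals, each with endpoint ratio $2^{O(\ell^3)}$. Each $I_a$ has endpoint ratio $2T\Lambda=2^{O(\ell^2)}/\xi^2$. So the union of the $I_a$ is covered by $n$ intervals of endpoint ratio $2^{O(\ell^3)}/\xi^2$. Each of these meets $O((\ell^3+\log(1/\xi))/\xi)$ of the intervals $[t_{j-1},t_j]$. ∎

By Step 3, the path $\hat c$ is nondecreasing, its increments are nonnegative combinations of points of $Q$, and
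$$c(t)\le\hat c(t),\qquad|\hat c(t)|\le\min\{M,(1+\xi)t\},\qquad\hat c(t_J)=c(M).\tag{3}$$
Let $R_\tau(j)$ be the number of items of type $\tau$ with deadline at most $t_j$. Since $x$ meets the deadlines, $R(j)\le c(t_j)$.

**Lemma 3.10.** *In expected polynomial time, the vectors of Step 5 can be extended to integer vectors $0=C(0)\le C(1)\le\dots\le C(J)\le\lceil c(M)\rceil$ such that, for every $j$,*
$$C(j)\ge R(j),\qquad\|A(C(j)-\hat c(t_j))\|_\infty=O\big(\sqrt\Delta\,\log^{3/2}(\ell/\eta)\big).$$

*Proof.* At the critical indices, the claims follow from Lemmas 3.8 and 3.9, from (3), and from the integrality of $R(j)$.

Let $g<h$ be consecutive critical indices with $h\ge g+2$. Every vertex has a coordinate $a\in[1/T,1]$, and then $1\in I_a$. So the index $1$ is critical, and $g\ge1$. Each interval $[t_{j-1},t_j]$ with $g<j\le h$ has a noncritical end, so $[t_g,t_h]$ meets no $I_a$. Consequently, each coordinate $v_\tau$ of each $v\in V$ is either

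- *large*, meaning $v_\tau t_g>\Lambda$, or
- *small*, meaning $v_\tau t_h<1/(2T)$.

For $g\le j\le h$, write $\hat c(t_j)=f(j)+s(j)$, where $f$ collects the terms $\hat y_v(t_j)v_\tau$ with $v_\tau$ large and $s$ collects the others. Both are nondecreasing in $j$. By (3), $0\le s_\tau(j)\le1/T$. Put $\nu=C(h)-\hat c(t_h)$ and
$$z(j):=C(h)-\big(f(h)-f(j)\big)=\hat c(t_j)+\nu+\big(s(h)-s(j)\big).$$
Since $\nu_\tau>-1$ for every $\tau$,
$$\hat c_\tau(t_j)-1\le z_\tau(j)\le C_\tau(h),\qquad z(h)=C(h).\tag{4}$$

Fix $j$ with $g<j\le h$. Call $\tau$ *active* at $j$ if $\hat y_v(t_j)<y_v(M)$ for some $v$ with $v_\tau$ large. For such a $v$ we have $\hat y_v(t_j)=y_v(t_j)+\xi t_j/K$. Since $t_j-t_{j-1}\ge\xi t_g$, an active type satisfies
$$z_\tau(j)-z_\tau(j-1)\ge\frac{v_\tau\xi^2t_g}{K}\ge2,\qquad\hat c_\tau(t_j)-c_\tau(t_j)\ge\frac{v_\tau\xi t_j}{K}\ge2.\tag{5}$$
If $\tau$ is not active at $j$, then $f_\tau(j)=f_\tau(h)$, so $z_\tau(j)=C_\tau(h)$. In both cases $z_\tau(j)\ge0$.

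For each $j$ strictly between $g$ and $h$, obtain $C(j)$ by rounding $z(j)$ on its own, using Lemma 3.8 with $B=1$. Then
$$C(j)-\hat c(t_j)=\big(C(j)-z(j)\big)+\nu+\big(s(h)-s(j)\big).$$
After multiplication by $A$, the first two terms obey the stated bound, and the third has maximum norm at most $1$.

It remains to check $C_\tau(j)\ge C_\tau(j-1)$ and $C_\tau(j)\ge R_\tau(j)$ for $g<j\le h$.

**Case 1: $\tau$ is active at $j$.** We have $C_\tau(j-1)\le z_\tau(j-1)+2$. For $j-1>g$ this holds by rounding. For $j-1=g$ it follows from (4) and $C_\tau(g)\le\hat c_\tau(t_g)+1$. By (5), $z_\tau(j)\ge C_\tau(j-1)$. By (4) and (5), also $z_\tau(j)\ge c_\tau(t_j)\ge R_\tau(j)$. Both lower bounds are integers, so they hold for $C_\tau(j)\ge\lfloor z_\tau(j)\rfloor$.

**Case 2: $\tau$ is not active at $j$.** Then $C_\tau(j)=C_\tau(h)\ge R_\tau(h)\ge R_\tau(j)$. Moreover $C_\tau(j-1)\le C_\tau(h)$, by (4) if $j-1>g$ and by Step 5 if $j-1=g$. ∎

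**Proof of Theorem 3.5.** If $E=0$, run Algorithm 1. By Lemma 3.10, $F=O(\sqrt\Delta\log^{3/2}(\ell/\eta))$.

If $E>0$, omit the decomposition into vertices, set $\hat c=c$, and mark all indices as critical. There are $O(\log(2N)/\eta)$ of them. Lemma 3.8 then gives the conclusions of Lemma 3.10, with $F=O(\sqrt\Delta\log^{3/2}(\ell\log(2N)/\eta))$.

In both cases (3) holds, and the points $P_j=A\hat c(t_j)$ satisfy $\operatorname{viol}(P_k-P_j)\le E$ for $j\le k$. The sets $S_j$ exist because $C(J)\le\lceil c(M)\rceil$, and they are nested.

*Deadlines.* For finite $D_i$, put $D'_i=\lfloor\min\{M,(1+\eta)D_i\}\rfloor$, and otherwise put $D'_i=\infty$. Fix an item with a finite deadline, and let $j$ be least with $t_j\ge D_i$. Then $t_j\le(1+\xi)D_i$, and $i\in S_j$ because $C(j)\ge R(j)$. Row $0$ of $A$ gives $|S_j|\le|\hat c(t_j)|+F$. By (3) and $(1+\xi)^2\le1+\eta$, the position of $i$ in the list is at most $D'_i+F$.

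For every integer $b\ge1$, at most $b$ items have $D'_i\le b$. Indeed, these items have $D_i<b+1$, so $x$ completes all of them strictly before time $b+1$.

Step 8 always selects an available item of smallest $D'$, since $D'_i$ is a nondecreasing function of $D_i$. Suppose that an item $i$ with $D'_i=b$ is still unranked after rank $b$. By the preceding count, some rank up to $b$ went to an item with $D'>b$. Let $a\le b$ be the last such rank. When it was assigned, no unranked item with $D'\le b$ lay among the first $a+F$ positions of the list. Hence $i$ and the items ranked $a+1,\dots,b$ all have list positions in $(a+F,\,b+F]$. This puts $b-a+1$ items into $b-a$ positions, a contradiction. So $\pi(i)\le D'_i$.

*Group fairness.* In each nonempty block, Step 7 applies Theorem 2.6 to the vectors $a_i$ minus their block average. These vectors have coordinate $0$ equal to zero and lie in $[-1,1]^\ell$ otherwise. Let $M'=|S_J|$, so that $|M'-M|\le F$. For $m\le M'$, the sum of the first $m$ vectors of the list therefore has the form
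$$P(m)+e'(m)+e''(m).$$
Here $P(m)$ moves forward along the polygonal path through the $P_j$ as $m$ grows. The errors satisfy $\|e'(m)\|_\infty\le F$, $e''_0(m)=0$ and $\|e''(m)\|_\infty\le\ell$.

Compare the top $t$ items of the output with the first $m=\min\{t,M'\}$ items of the list. Both sets lie within the first $t+F$ items of the list, and they omit at most $F$ and $2F$ of those items, respectively. Their vector sums thus differ by at most $2F$ in each coordinate.

An interval of ranks is the difference of two prefixes. By (I) and subadditivity, its violation is at most $E+2\ell+12F$. ∎

The term $2\ell$ comes only from ordering the individual blocks. Any better bound in the Steinitz lemma for these vectors can be substituted for it.

**Proof of Theorem 3.2.** By Lemma 3.7, the linear program for a fair fractional ranking with deadlines $\min\{N,6\kappa_i\}$ is feasible. Solve it and apply Theorem 3.5 with $\eta=1/6$. Item $i$ receives rank at most $7\kappa_i$. The violation is $2\ell+O(\sqrt\Delta\log^{3/2}(6\ell))=O(\ell)$. The final statements follow from $d\le\ell+1$ and Lemma 2.5(2). ∎

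**Proof of Theorem 3.3.** For $\gamma'=1,(1+\eta/3),(1+\eta/3)^2,\dots$, solve the linear program for underranking $\gamma'$ and violation at most $E$. Stop at the first feasible value. Then $\gamma'\le(1+\eta/3)\gamma$. There are $O(\log(2M)/\eta)$ trials, because no deadlines remain once $\gamma'>M$. Apply Theorem 3.5 with parameter $\eta/3$, and use $(1+\eta/3)^2\le1+\eta$. ∎

**Proof of Corollary 3.4.** Let $\tau$ be the type of the item with true rank $j$. During $[(j-1)\gamma^*,j\gamma^*]\cap[0,M]$, place the types at rates given by some $q\in Q$ with $q_\tau=u_\tau$. Use the items of each type in their true order. No type runs out, since each has at least $M$ items. Each full interval places at least one unit of its type $\tau$. This fair fractional ranking therefore has underranking $\gamma^*$, and Theorem 3.3 applies.

For the converse, let $\tau$ minimize $u_\tau$, and start the true ranking with $M$ items of type $\tau$. Suppose a ranking of length $M$ has underranking $\gamma$ and violation at most $E$. Its distribution of types $q$ satisfies $q_\tau\ge1/\gamma-1/M$ and $\operatorname{viol}(Aq)\le E/M$. If this were possible for arbitrarily large $M$, a limit point would lie in $Q$ and give $u_\tau\ge1/\gamma$. This contradicts $\gamma<\gamma^*$. ∎

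## 4 Limiting Promotions as well as Demotions

Step 3 of Algorithm 1 may place an item much earlier than the fractional ranking does. We show that some such step is necessary. For a fractional ranking $x$ of length $N$, let $\operatorname{first}(i)$ be the time at which $x_i$ leaves $0$, and let $\operatorname{last}(i)$ be the time at which it reaches $1$. If $x$ is fair, Theorem 3.5 achieves $\pi(i)\le\frac32\operatorname{last}(i)$ with violation $O(\ell)$.

**Theorem 4.1 (Two-sided lower bound).** *For every $n\ge1$ and $\Gamma\ge1$, there are a population with $\ell=2n$ groups and proportional quotas, and a fair fractional ranking of length $N$, with the following property. Every complete ranking with $\operatorname{first}(i)/\Gamma\le\pi(i)\le\Gamma\operatorname{last}(i)$ for all $i$ has violation at least $2^n/(4n)-1$.*

*Proof.* Name the groups $G_l^+$ and $G_l^-$ for $l\in[n]$. For nonzero $v\in\{-1,0,1\}^n$, a *$v$-item* belongs to $G_l^+$ when $v_l=1$, to $G_l^-$ when $v_l=-1$, and to no other group. A *neutral* item belongs to all groups or to none.

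Put $Z=\lfloor(2^n-2)/n\rfloor$ and $R=nZ^2+1$. If $e\in\mathbb Z^n$ and $\|e\|_\infty\le Z$, then the $2^n$ subset sums of the entries of $e$ take at most $nZ+1<2^n$ values. Two of them coincide, so
$$\langle e,v\rangle=0\quad\text{for some nonzero }v\in\{-1,0,1\}^n.\tag{6}$$

*The instance.* Define words recursively, starting with the empty word $W_0$. The word $W_{h+1}$ consists of two *rounds*. Each round is the concatenation, over all nonzero $v$, of
$$\operatorname{open}(v)\ W_h\ \operatorname{close}(v).$$
Call the letters of $W_{R+1}$ *events*, and let $K$ be their number, which is even. Create one $v$-item for each matching pair $\operatorname{open}(v)$, $\operatorname{close}(v)$, and call these *main items*.

Choose positive even integers $s_1<\dots<s_{K+1}=N$, growing so quickly that for each $k\in[K]$ there is an integer $m_k$ with
$$\Gamma(s_k+2n)\le m_k<s_{k+1}/\Gamma.$$
During $[s_k,s_k+2n]$, event $k$, with label $v$, places the following amounts at constant rates:

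- half of its main item;
- for each $l$, half of a *helper* $e_l$-item unless $v_l=1$, and half of a helper $(-e_l)$-item unless $v_l=-1$, where $e_l$ is the $l$th unit vector;
- mass $n-\frac12$ of items belonging to all groups;
- enough items belonging to no group to bring the total mass to $2n$.

The first two amounts total at most $n$, so the last is nonnegative. Every group receives mass exactly $n$. Outside the events, place the two neutral types at equal rates.

Helpers with the same vector are used up one after another, and so are neutral items of the same type. Matching events use the same helper vectors, so the total mass of each kind of helper is an integer. Items belonging to all groups have total mass $(N-K)/2$, so both neutral totals are integers as well. We have thus defined a population in which every group has share $1/2$, together with a fair fractional ranking.

*The violation.* Let $\pi$ satisfy the two-sided bounds, and let $X_k$ be its top $m_k$ items, with $X_0=\emptyset$. A main or helper item belongs to $X_k$ if both its halves are placed by event $k$. It does not belong to $X_k$ if both are placed later. Call the other main and helper items *open* at $k$. Give an open item the sign $+1$ if it belongs to $X_k$, and $-1$ otherwise. As $k$ grows, a sign can only change from $-1$ to $+1$.

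Since the fractional ranking is fair, the signed sum of the vectors of the open items has $l$th coordinate
$$2\big(|X_k\cap G_l^+|-|X_k\cap G_l^-|\big).$$
Open helpers contribute at most $2$ in absolute value to each coordinate. Let $e(k)$ be the signed sum over the open main items. The violation is then at least $(\|e(k)\|_\infty-2)/4$ for every $k$.

Suppose that $\|e(k)\|_\infty\le Z$ for all $k$. Say that a round with events $k_1,\dots,k_2$ *spans* the indices $k_1-1,\dots,k_2$. We claim that, for each $0\le h\le R$, some round enclosed by exactly $h$ main items has two properties. The signs of these items are constant on the indices it spans, and their signed sum $e$ satisfies $\|e\|_2^2\ge h$. Note that $e=e(k_1-1)$ for such a round.

The claim is immediate for $h=0$. Given such a round for $h<R$, use (6) to choose $v$ orthogonal to $e$, and consider the $v$-item at the outermost level of this round. It encloses two rounds, whose spans share one index. If its sign at that index is $-1$, it is constant on the first round. Otherwise it is constant on the second. The signs of the $h$ enclosing items remain constant, and
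$$\|e\pm v\|_2^2=\|e\|_2^2+\|v\|_2^2\ge h+1.$$
This proves the claim.

For $h=R$ we obtain $\|e(k)\|_2^2>nZ^2$ for some $k$, a contradiction. Hence $\|e(k)\|_\infty\ge Z+1$ for some $k$, and the violation is at least $(Z-1)/4\ge2^n/(4n)-1$. ∎

## 5 Conclusion

Under proportional representation with additive error $O(\ell)$, all but an $\epsilon$ fraction of any population can be promised underranking $O(\ell/\epsilon)$ before their true ranks are known. Up to a constant factor, no better promise is possible even for disjoint groups. Sensitivity takes over the role that the reciprocal of a group's share plays in the disjoint case. For general quotas, the fractional optimum can be approached with a violation independent of the length of the ranking.

These results have limitations. The fairness guarantee is informative only for intervals in which a group's quota is large compared with the violation, and it does not cover intersections that are not listed as groups. The bound of Theorem 3.2 is optimal in the worst case, but need not be optimal for each population. The most unusual items may receive weak guarantees, as Theorem 3.1 shows they sometimes must. We have not evaluated the algorithm experimentally. Finally, as in [GDL21], underranking is measured against the given true ranking, so it inherits any bias in the scores behind that ranking.
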